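\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Analysis of the Lagrangian Method\\ for Constrained Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Das, Paternain, Chamon and Eksin solve a constrained Markov game by playing equilibria of a sequence of unconstrained Lagrangian games. Their main theorem asserts that the resulting play is almost surely feasible and approximately Nash. We derive both guarantees from one inequality, obtained by telescoping the Huber function of the multiplier. The proof needs no dual function, stopping time, tightness or moment estimate, only the law of large numbers for bounded martingale differences. The Nash guarantee holds in the sense used in the original proof: deviations are feasible in every epoch, and the cost vector is measured in Euclidean norm. The printed statement omits these two qualifications, and we show that it is false without either one. With them, its constant is sharp.}
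\end{abstract}

\section{Introduction}

Picture several delivery robots, each paid for its own deliveries, that must together spend a fixed share of their time on inspection. A supervisor can enforce this duty by posting a bonus for inspecting. The robots play an equilibrium under the current bonus for one shift. The supervisor then raises the bonus if they inspected too little and lowers it if they inspected too much. The bonus may never settle. We would still like to know that the duty is met in the long run and that no robot has much reason to behave differently.

Das, Paternain, Chamon and Eksin \cite{das} formalize this scheme for constrained Markov games, with a Lagrange multiplier as the bonus, and their Theorem~1 addresses both questions. Much of their analysis goes into controlling the distribution of the multiplier, which is random and may be unbounded. In this paper we show that this work can be skipped. When the multiplier is large, the equilibrium inequality has so much slack that it survives scaling the multiplier back to a fixed ball. After that scaling, every noise term in the analysis is bounded.

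\subsection{Related Works}

The existence of stationary equilibria in constrained Markov games goes back to Altman and Shwartz \cite{altman}. Strong duality can fail even for potential games \cite{alatur}, which is one reason to seek guarantees for the trajectory of dual descent instead of its limit. Ribeiro \cite{ribeiro} obtained such guarantees for wireless resource allocation, and Calvo-Fullana et al.\ \cite{calvo} for constrained reinforcement learning. Cooperative multiagent variants appear in \cite{agorio,amaya}.

The analysis in \cite{das} builds on \cite{calvo} and consists of five lemmas and a proposition. It introduces a generalized dual function, proves a Danskin inequality for it, bounds its sublevel sets, and uses a stopped supermartingale to argue that the laws of the multipliers are tight. Feasibility is then argued by contradiction, and the Nash property through ergodic complementary slackness.

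The closest alternative we know is Neely's almost sure drift-plus-penalty theorem \cite[Theorem~2]{neely}, in which multipliers appear as virtual queues. It telescopes the squared norm of the queue vector. This is immediate in expectation. The increments of the squared norm are unbounded, however, so the almost sure version first needs higher moment estimates for the queues \cite[Theorem~7]{neely}, and then Kolmogorov's strong law for martingale differences. The sample path analysis of Wei, Yu and Neely \cite{wei} uses exponential tail bounds on the queues.

In online learning, Mannor, Tsitsiklis and Yu \cite{mannor} showed that one cannot in general compete with a benchmark that meets its constraints only on average. Liakopoulos et al.\ \cite{liakopoulos} recover guarantees by requiring feasibility over windows. Our examples exhibit the same obstruction, with equilibrium play in place of an adversary.

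\subsection{Our Contributions}

We prove the guarantees of \cite{das}, for the same algorithm and under the same assumptions, from a single estimate (Lemma~\ref{lem}). Several ingredients are standard and can be found in \cite{das,neely}: comparing with a feasible or strictly feasible policy, expanding a squared norm, telescoping, and bounding the accumulated violation by the multiplier. Our contribution is to telescope Huber's function \cite{huber}, which is quadratic near the origin and linear far from it. The quadratic part gives the sharp constant. The linear part keeps the noise bounded, so no preliminary estimate on the multipliers is needed.

We prove the feasibility half of \cite[Theorem~1]{das} exactly as stated. The Nash half is false if read literally, and we prove it in the form that the argument in \cite{das} addresses. The statement and the argument there differ in two ways.
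\begin{enumerate}
\item The definition of equilibrium allows every deviation that is feasible in the long run. The argument \cite[Lemma~5]{das} considers only deviations that are feasible in each epoch.
\item The constant $B$ in the error $\eta B^2/2$ is introduced as a bound on each coordinate of the centered cost vector. The argument \cite[Lemma~4]{das} uses it as a bound on the Euclidean norm. The two agree when there is one constraint.
\end{enumerate}
Section~\ref{sec:examples} shows that no proof can remove either qualification. Our guarantee holds for almost every realization, as well as in expectation.

\medskip
\noindent\textit{Notation:} We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $\one$ for the vector of ones. Vector inequalities and the positive part $[\cdot]_+$ are coordinatewise. Sums over $k<K$ or $t<T$ start at $0$. References to \cite{das} are to the version of March 2025.

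\section{Constrained Markov games}

\subsection{Game definition}

A game $\cG$ has a finite set of agents $\mathcal N$, a finite state space $\mathcal S$, and finite action sets $\mathcal A_i$. When the agents choose the profile $a$ in state $s$, agent $i$ earns $r_i(s,a)\in\R$, the system records a cost vector $c(s,a)\in\R^m$, and the next state is drawn from $P(\cdot\mid s,a)$.

A stationary policy of agent $i$ assigns a distribution on $\mathcal A_i$ to each state. These policies form a compact set $\Pi_i$. A nonstationary policy may also depend on time. Agents randomize independently, and we write a joint policy as $\pi=(\pi_i,\pi_{-i})$, where $\pi_{-i}$ lists the policies of the agents other than $i$.

\subsection{Value functions and constraints}

The long-run reward and costs of $\pi$ from the initial state $s$ are
\[
V_i^s(\pi)=\liminf_{T\to\infty}\frac1T\,\E_\pi^s\sum_{t<T}r_i(s^t,a^t),
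\qquad
U_j^s(\pi)=\liminf_{T\to\infty}\frac1T\,\E_\pi^s\sum_{t<T}c_j(s^t,a^t).
\]
We omit $s$ when the value does not depend on it. Given thresholds $b\in\R^m$, the policy $\pi$ is \emph{feasible} if $U^s(\pi)\ge b$ for all $s$. For stationary $\pi_{-i}$, let $\Pi_i^c(\pi_{-i})$ be the set of $z\in\Pi_i$ for which $(z,\pi_{-i})$ is feasible.

\subsection{Solution concept}

Fix an integer $T_0\ge1$. Epoch $k$ is the set of times $I_k=\{kT_0,\dots,(k+1)T_0-1\}$. We identify a sequence $\{\pi^k\}_{k\ge0}$ of stationary policies with the nonstationary policy that uses $\pi^k$ during $I_k$.

\begin{definition}[Nonstationary $\epsilon$-NE]\label{def:ne}
Let $\pi=\{\pi^k\}_{k\ge0}$ be feasible. A nonstationary policy $\zeta$ of agent $i$ is a \emph{feasible deviation} if $(\zeta,\pi_{-i})$ is feasible. It is an \emph{epochwise feasible deviation} if $\zeta=\{\zeta^k\}_{k\ge0}$ with $\zeta^k\in\Pi_i^c(\pi^k_{-i})$ for every $k$. We call $\pi$ a nonstationary $\epsilon$-Nash equilibrium ($\epsilon$-NE) against one of these classes if
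\[
V_i^s(\zeta,\pi_{-i})\le V_i^s(\pi)+\epsilon
\]
for every agent $i$, every state $s$, and every $\zeta$ in the class.
\end{definition}

The first class is that of \cite[Definition~1]{das}. The second is the one used in the proof of \cite[Lemma~5]{das}.

\section{The Lagrangian Method}

\subsection{Algorithmic framework}

\begin{definition}[Lagrangian game \cite{das}]
For $\lambda\in\R^m_+$, the unconstrained game $\cG(\lambda)$ has the dynamics of $\cG$ and gives agent $i$ the payoff $V_i^s(\pi)+\lambda^\top(U^s(\pi)-b)$.
\end{definition}

\begin{assumption}[Oracle]\label{a:oracle}
For every $\lambda\in\R^m_+$, an oracle supplies a stationary NE of $\cG(\lambda)$. This is a stationary joint policy from which no agent $i$ gains, at any initial state, by switching to another policy in $\Pi_i$.
\end{assumption}

The method of \cite{das} starts from a state $s^0$, a multiplier $\lambda_0\in\R^m_+$ and a step size $\eta>0$. In epoch $k$ the agents obtain an equilibrium $\pi^k$ of $\cG(\lambda_k)$, play it for $T_0$ steps, and set
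\begin{equation}\label{eq:update}
\lambda_{k+1}=[\lambda_k-\eta g_k]_+,
\qquad
g_k=\frac1{T_0}\sum_{t\in I_k}\bigl(c(s^t,a^t)-b\bigr).
\end{equation}
The choice among equilibria may depend on the past. Each run produces a nonstationary policy $\pi^\lambda=\{\pi^k\}_{k\ge0}$.

\subsection{Main result and implications}

The remaining assumptions are also those of \cite{das}.

\begin{assumption}[Slater condition]\label{a:slater}
For every $i$ and every stationary $\pi_{-i}$, some $z\in\Pi_i$ satisfies $U(z,\pi_{-i})>b$.
\end{assumption}

\begin{assumption}[Bounded rewards]\label{a:bounded}
For all $i,j,s,a$, we have $|r_i(s,a)|\le R$ and $|c_j(s,a)-b_j|\le B$.
\end{assumption}

\begin{assumption}[Unbiased rollout]\label{a:unbiased}
If a stationary policy $\pi$ is played for one epoch from any state, the expected averages of $r_i$ and $c$ over the epoch are $V_i(\pi)$ and $U(\pi)$.
\end{assumption}

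Put $G=\max_{s,a}\|c(s,a)-b\|$. Then $G\le B$ if $m=1$, or if $B$ is read as a Euclidean bound, and $G^2\le mB^2$ in all cases. The best-response thresholds of \cite{das} are
\[
\cP_i^\star(\pi^k_{-i})=\sup_{z\in\Pi_i^c(\pi^k_{-i})}V_i(z,\pi^k_{-i}),
\qquad
\cP_i^\star=\liminf_{K\to\infty}\frac1K\sum_{k<K}\cP_i^\star(\pi^k_{-i}).
\]

\begin{theorem}\label{thm}
Under Assumptions \ref{a:oracle}--\ref{a:unbiased}, the following hold with probability $1$.
\begin{enumerate}
\item[(a)] The policy $\pi^\lambda$ is feasible, and so is the trajectory:
\[
\liminf_{T\to\infty}\frac1T\sum_{t<T}c_j(s^t,a^t)\ge b_j\qquad\text{for all }j\in[m].
\]
\item[(b)] The policy $\pi^\lambda$ is a nonstationary $(\eta G^2/2)$-NE against epochwise feasible deviations, and
\begin{equation}\label{eq:reward}
\liminf_{T\to\infty}\frac1T\sum_{t<T}r_i(s^t,a^t)\ge\cP_i^\star-\frac{\eta G^2}2\qquad\text{for all }i\in\mathcal N.
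\end{equation}
\end{enumerate}
In addition, $\liminf_{T}\frac1T\,\E\sum_{t<T}r_i(s^t,a^t)\ge\E\,\cP_i^\star-\eta G^2/2$.
\end{theorem}

\section{Analysis of the Lagrangian Method}

Let $\cF_k$ be the history up to the start of epoch $k$, including $s^{kT_0}$, $\lambda_k$ and $\pi^k$. Fix an agent $i$ and write
\[
\bar g_k=U(\pi^k)-b=\E[g_k\mid\cF_k],
\qquad
\rho_k=\cP_i^\star(\pi^k_{-i})-V_i(\pi^k)\in[-2R,2R].
\]
By Assumption~\ref{a:unbiased}, $U$ is a finite-horizon expectation on stationary policies, hence a polynomial in the action probabilities. So $\max_{z\in\Pi_i}\min_j\,(U_j(z,\pi_{-i})-b_j)$ is continuous in $\pi_{-i}$. It is positive by Assumption~\ref{a:slater}, so by compactness it is at least some constant $\sigma>0$.

We use the following law of large numbers. If the variables $X_k$ are uniformly bounded and $X_k$ is $\cF_{k+1}$-measurable, then
\begin{equation}\label{eq:lln}
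\frac1K\sum_{k<K}\bigl(X_k-\E[X_k\mid\cF_k]\bigr)\longrightarrow0\quad\text{almost surely.}
\end{equation}
Indeed, the summands are orthogonal, so the average has second moment $O(1/K)$. This is summable along $K=n^2$, which gives convergence along the squares, and boundedness fills the gaps.

\subsection{Proof of the drift inequality}

\begin{lemma}\label{lem}
For each $L>4R/\sigma$, with probability $1$,
\begin{equation}\label{eq:key}
\limsup_{K\to\infty}\left(\frac{L\|\lambda_K\|}{\eta K}+\frac1K\sum_{k<K}\rho_k\right)\le\frac{\eta G^2}2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $\pi^k$ is an equilibrium of $\cG(\lambda_k)$, every $z\in\Pi_i$ satisfies
\[
\lambda_k^\top\bar g_k\ge V_i(z,\pi^k_{-i})-V_i(\pi^k)+\lambda_k^\top\bigl(U(z,\pi^k_{-i})-b\bigr).
\]
Take first the supremum over feasible $z$, and then a $z$ with margin $\sigma$ in every constraint. As $\lambda_k\ge0$, we get
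\begin{equation}\label{eq:nash}
\lambda_k^\top\bar g_k\ge\rho_k,
\qquad
\lambda_k^\top\bar g_k\ge\sigma\|\lambda_k\|-2R .
\end{equation}
Let $\theta_k=L/\max(L,\|\lambda_k\|)\in(0,1]$ and $\mu_k=\theta_k\lambda_k$, so that $\|\mu_k\|\le L$. Then
\begin{equation}\label{eq:clip}
\mu_k^\top\bar g_k\ge\rho_k .
\end{equation}
If $\theta_k=1$, this is the first inequality in \eqref{eq:nash}. Otherwise the second gives $\mu_k^\top\bar g_k\ge\sigma L-2R\ge2R\ge\rho_k$.

Define $\phi(u)=u$ for $0\le u\le L^2$ and $\phi(u)=2L\sqrt u-L^2$ for $u\ge L^2$. This function is concave and differentiable, with $\phi'(\|\lambda_k\|^2)=\theta_k$. The tangent line bound, together with $\|\lambda_{k+1}\|\le\|\lambda_k-\eta g_k\|$ and $\|g_k\|\le G$, gives
\[
\phi(\|\lambda_{k+1}\|^2)-\phi(\|\lambda_k\|^2)
\le\theta_k\bigl(\|\lambda_{k+1}\|^2-\|\lambda_k\|^2\bigr)
\le-2\eta\,\mu_k^\top g_k+\eta^2G^2 .
\]
Sum over $k<K$, use that $\phi(u)\ge2L\sqrt u-L^2$ for all $u\ge0$, and divide by $2\eta K$:
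\[
\frac{L\|\lambda_K\|}{\eta K}+\frac1K\sum_{k<K}\mu_k^\top g_k
\le\frac{\eta G^2}2+\frac{L^2+\phi(\|\lambda_0\|^2)}{2\eta K}.
\]
Since $|\mu_k^\top g_k|\le LG$ and $\mu_k$ is $\cF_k$-measurable, \eqref{eq:lln} lets us replace $g_k$ by $\bar g_k$ with an error that tends to $0$ almost surely. Now apply \eqref{eq:clip}.
\end{proof}

The two terms in \eqref{eq:key} give the two parts of the theorem. Two observations connect averages over epochs with averages over time. An incomplete last epoch changes an average over $T$ steps by $O(1/T)$. Consequently, by Assumption~\ref{a:unbiased}, any fixed sequence $\xi=\{\xi^k\}$ of stationary joint policies satisfies
\begin{equation}\label{eq:values}
V_i^s(\xi)=\liminf_{K\to\infty}\frac1K\sum_{k<K}V_i(\xi^k),
\qquad
U_j^s(\xi)=\liminf_{K\to\infty}\frac1K\sum_{k<K}U_j(\xi^k).
\end{equation}

\subsection{Feasibility guarantees}

\begin{proof}[Proof of Theorem~\ref{thm}(a)]
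Almost surely, \eqref{eq:key} holds for all large integers $L$ at once. As $\rho_k\ge-2R$, it yields
\[
\limsup_{K\to\infty}\frac{\|\lambda_K\|}{\eta K}\le\frac{2R+\eta G^2/2}{L}.
\]
Letting $L\to\infty$ shows that $\lambda_K/K\to0$. By \eqref{eq:update}, $\eta g_k\ge\lambda_k-\lambda_{k+1}$, so
\[
\frac1K\sum_{k<K}g_k\ge\frac{\lambda_0-\lambda_K}{\eta K}\longrightarrow0 .
\]
Thus the trajectory is feasible. By \eqref{eq:lln} the averages of $\bar g_k$ have the same lower limits as those of $g_k$, so $\pi^\lambda$ is feasible by \eqref{eq:values}.
\end{proof}

\subsection{Optimality guarantees}

\begin{proof}[Proof of Theorem~\ref{thm}(b) and the bound in expectation]
Dropping the first term in \eqref{eq:key} gives $\limsup_K\frac1K\sum_{k<K}\rho_k\le\eta G^2/2$ almost surely. Every epochwise feasible deviation $\zeta$ satisfies
\[
V_i(\zeta^k,\pi^k_{-i})\le\cP_i^\star(\pi^k_{-i})=V_i(\pi^k)+\rho_k .
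\]
Averaging over $k<K$ and taking lower limits, we obtain from \eqref{eq:values} that
\[
V_i^s(\zeta,\pi^\lambda_{-i})\le\cP_i^\star\le V_i^s(\pi^\lambda)+\eta G^2/2 .
\]
This is the Nash property. By \eqref{eq:lln}, applied to the average reward in epoch $k$, the left side of \eqref{eq:reward} equals $V_i^s(\pi^\lambda)$ almost surely, which proves \eqref{eq:reward}. Since rewards are bounded, Fatou's lemma gives the bound in expectation.
\end{proof}

\begin{remark}
The restriction on deviations can be dropped in the case that motivates the experiments of \cite{das}. Suppose all agents have the same reward $r$, with value $V$, and the oracle maximizes their common Lagrangian payoff. A finite Markov decision process has a deterministic stationary policy that maximizes the lower limit of the expected average reward among all policies, from every state \cite[Chapter~9]{puterman}. Apply this to the reward $r+\lambda_k^\top(c-b)$, noting that a deterministic joint policy needs no correlation between agents. Every feasible nonstationary $\pi$ then satisfies $V^s(\pi)\le V(\pi^k)+\lambda_k^\top\bar g_k$.

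Let $V^\star$ be the supremum of these values $V^s(\pi)$. The proof of Lemma~\ref{lem} uses only two facts about $\rho_k$, namely $\rho_k\le2R$ and $\rho_k\le\lambda_k^\top\bar g_k$, so it applies to $\rho_k=V^\star-V(\pi^k)$. Hence $V^s(\pi^\lambda)\ge V^\star-\eta G^2/2$ almost surely, and $\pi^\lambda$ is an $(\eta G^2/2)$-NE against all feasible deviations.
\end{remark}

\section{Examples}\label{sec:examples}

This section is not needed for the proof. It shows that the literal statement of \cite[Theorem~1]{das} fails. In both examples, each Lagrangian game that is visited has a unique equilibrium, which is pure. The run is therefore deterministic and is the same for every oracle.

The games have two agents, one state, and $b=0$. Assumption~\ref{a:oracle} holds by Nash's theorem, and Assumptions \ref{a:bounded} and \ref{a:unbiased} are immediate for every $T_0$. To meet Assumption~\ref{a:slater}, we give each agent an extra action $\dagger$. If anyone plays $\dagger$, then $c=\one$, those who play it earn $-M$, and those who do not earn $0$. For $M$ large, $\dagger$ is strictly dominated in $\cG(\lambda)$ for all $\lambda$ in a prescribed bounded set. We choose $M$ in this way and describe only the other actions, writing $x$ for the action of agent 1 and $y$ for that of agent 2.

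\begin{proposition}\label{prop:sharp}
Let $m\ge1$, $\eta>0$ and $0<\gamma<1$. There is a game satisfying Assumptions \ref{a:oracle}--\ref{a:unbiased}, with $B=1$ and $G^2=m$, such that in the run from $\lambda_0=0$, agent 1 gains $\gamma\eta m/2$ by an epochwise feasible deviation and $\gamma\eta m$ by a feasible deviation.
\end{proposition}

\begin{proof}
Let $x,y\in\{-1,1\}$ and
\[
c=x\one,\qquad r_1=-\frac{\eta m}2\,x(1+\gamma y),\qquad r_2=xy .
\]
At $\lambda=0$, agent 1 strictly prefers $x=-1$ for both values of $y$. At $\lambda=\eta\one$ its payoff is $\frac{\eta m}2x(1-\gamma y)$, so it strictly prefers $x=1$. In both cases the unique best response of agent 2 is $y=x$. Thus $\lambda_k$ alternates between $0$ and $\eta\one$, the play alternates between $(-1,-1)$ and $(1,1)$, and agent 1 has value $-\gamma\eta m/2$.

Choosing $x$ by a fair coin gives expected cost $0$ in every epoch, and value $0$. Playing $x=-y$ gives long-run cost $0$ and value $\gamma\eta m/2$.
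\end{proof}

Letting $\gamma\to1$ shows that the constant $\eta G^2/2$ in Theorem~\ref{thm} is sharp. For $\gamma>1/2$, the bound $\eta B^2/2$ with a coordinatewise $B$ fails against epochwise feasible deviations whenever $m\ge2$. Against all feasible deviations it fails even for $m=1$. The next example shows that, for the latter class, no error bound tending to $0$ with $\eta$ can hold.

\begin{proposition}\label{prop:cycle}
There is a fixed game with $m=2$, satisfying Assumptions \ref{a:oracle}--\ref{a:unbiased}, with the following property. For every integer $n\ge1$, in the run with $\eta=2/(2n+1)$ and $\lambda_0=(0,n\eta)$, agent 1 gains more than $1/2$ by a feasible deviation.
\end{proposition}

\begin{proof}
Let $x\in\{-1,1\}^2\cup\{0\}$ and $y\in\{-1,1\}^2$. With $Jy=(y_2,-y_1)$, put
\[
c=x-y+Jy,\qquad
r_1=\begin{cases}-x_1-x_2,&x\ne0,\\ 1,&x=0,\end{cases}
\qquad
r_2=\begin{cases}20,&y=x,\\ 0,&y\ne x.\end{cases}
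\]
Suppose that $\lambda\in[0,4]^2$ has no coordinate equal to $1$, and that $\|\lambda-\one\|_1>1$. Up to a term independent of $x$, the payoff of agent 1 is $(\lambda-\one)^\top x$ for $x\neq0$ and $1$ for $x=0$. So $x=\operatorname{sgn}(\lambda-\one)$ is strictly dominant. Since $|\lambda^\top(Jy-y)|\le8$ for all $y$, the unique best response of agent 2 is $y=x$. In equilibrium, then, $c=Jy$.

Under this rule, \eqref{eq:update} runs through the following rows in order, with $l$ increasing, and then returns to $\lambda_0$.
\begin{center}
\begin{tabular}{llll}
\toprule
$\lambda/\eta$ & range & $x=y$ & $c$\\
\midrule
$(l,\;n-l)$ & $0\le l\le n$ & $(-1,-1)$ & $(-1,1)$\\
$(n+1+l,\;l)$ & $0\le l\le n$ & $(1,-1)$ & $(-1,-1)$\\
$(2n+2-l,\;n+1+l)$ & $0\le l\le n+1$ & $(1,1)$ & $(1,-1)$\\
$([n-l]_+,\;2n+3-l)$ & $0\le l\le n+2$ & $(-1,1)$ & $(1,1)$\\
\bottomrule
\end{tabular}
\end{center}
Because $1/\eta=n+\frac12$, every listed $\lambda$ lies in $[0,4]^2$, has no coordinate equal to $1$, and satisfies $\|\lambda-\one\|_1\ge(n+1)\eta>1$. The rule therefore applies throughout.

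A period has $4n+7$ epochs. Over one period, $y$ sums to $(-1,3)$, so $r_1$ sums to $-2$ and $Jy-y$ sums to $(4,-2)$. Let agent 1 instead play $(1,1)$ in two epochs of each period and $0$ in the others. The costs then sum to $(6,0)$ per period, so the deviation is feasible. Its rewards sum to $(4n+5)-4=4n+1$. The gain is $(4n+3)/(4n+7)>1/2$.
\end{proof}

\section{Conclusion}

The feasibility and equilibrium guarantees of the Lagrangian method are the two terms of inequality \eqref{eq:key}. The Slater condition allows the multiplier to be scaled back to a ball in the analysis, and Huber's function makes the scaled terms telescope. The resulting error $\eta G^2/2$ is the best possible against epochwise feasible deviations. A guarantee against all feasible deviations requires either further structure, such as a common objective that the oracle maximizes, or a different algorithm.

\end{document}
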